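# Subquadratic formulations for planar political districting need large branch-and-bound trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Validi, Buchanan, and Hicks proposed a districting model of size $O(n)$ for planar graphs, found that it branches far more than the quadratic-size Hess model, and asked for better ways to impose population balance. We prove a limit on such improvements. Measure compactness by population-weighted distance to district roots under given edge lengths, and take any mixed-binary linear formulation whose constraints do not depend on the lengths. For fixed $0<\varepsilon<1$, we give arbitrarily large planar instances, with any even number $k\le n^{\varepsilon/24}$ of districts, on which every such formulation with at most $n^{2-\varepsilon}$ inequalities needs $n^{\Omega(\varepsilon^2k)}$ branch-and-bound nodes for some lengths. The bound concerns proofs of exact optimality by variable branching, without cutting planes, and it allows arbitrary auxiliary binary variables. For the same lengths, the Hess model needs one node, and the linear-size model needs at most $\binom nk$ leaves.

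## 1 Introduction

A districting plan divides the $n$ vertices of a planar graph into $k$ connected districts of nearly equal population. A standard way to make districts compact is to give each one a root and minimize the total distance between people and their roots.

The classical model of Hess et al. [10], with Shirabe's contiguity constraints [15], has size $\Theta(n^2)$. Zhang, Validi, Buchanan, and Hicks [18] reduce the size to $O(n)$ by combining a perfect formulation for connected partitioning with a single population flow. The smaller model turns out to be slower. Given an optimal starting solution, the Hess–Shirabe model solved ten of their eleven instances at the root node. Iowa was one of the ten, and there the linear-size model visited 15,808 nodes. The authors ask whether population balance can be imposed more effectively.

This raises a broader question. Can a small formulation, with freely designed variables and constraints, at least handle the instances that the Hess model solves without branching? We show that it cannot in the worst case, provided that it is mixed-binary and its constraints do not depend on the edge lengths.

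Table 1 summarizes the results. For fixed $\varepsilon$, every such formulation of size $n^{2-\varepsilon}$ needs a tree whose size is polynomially related to that of enumerating all sets of $k$ roots. When $k$ is about $n^{\varepsilon/24}$, the tree has $2^{n^{\Omega(\varepsilon)}}$ leaves.

**Table 1:** Worst-case tree sizes over the lengths of Section 3, for fixed $0<\varepsilon<1$, large $n$, and even $k\le n^{\varepsilon/24}$.

| formulation | inequalities | leaves |
|---|---|---|
| Hess–Shirabe | $O(n^2)$ | $1$ |
| Zhang et al. | $O(n)$ | $\le\binom nk$ |
| Section 5 | $\le n^{2-\varepsilon}$ | $\le n^{2\varepsilon k}$ |
| every formulation | $\le n^{2-\varepsilon}$ | $\ge n^{\varepsilon^2k/2500}$ |
| every local formulation (Section 4) | $\le n^{2-\varepsilon}$ | $\ge n^{\varepsilon k/150}$ |

The constraints of both existing models are independent of the lengths. Some assumption of this kind is necessary, since for one fixed objective a single added inequality closes the root node. In particular, our results make no claim about the hop-distance instances tested in [18].

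In our instances, a district has many equally good roots, and the best position of its boundary depends on the root. A strong relaxation must therefore track pairs of a root and a boundary position, and there are quadratically many. The main difficulty is that one auxiliary binary variable may depend on all districts at once. We show that branching on such variables still makes slow progress.

## 2 Background and Literature Review

Let $G=(V,E)$ be a connected planar graph with positive populations $p_v$ and population bounds $L,U$. A *plan* is a spanning out-forest of the bidirected graph $(V,A)$ with $k$ out-trees, each of population between $L$ and $U$. Let $\ell$ be positive edge lengths, with shortest-path distances $d$. We write $[q]=\{1,\dots,q\}$ and $a^+=\max\{a,0\}$.

The *flow cost* of a plan is the population-weighted distance to the roots, measured inside the out-trees. The *Hess cost* measures these distances in $G$, so it is never larger. Our lower bounds hold for either cost. The linear relaxation of the Hess model is

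$$
\begin{aligned}
\min\ &\sum_{v,r\in V}p_v\,d(v,r)\,z_{vr}\\
\text{s.t. }&\sum_r z_{vr}=1\quad\forall v,\qquad \sum_r z_{rr}=k,\qquad 0\le z_{vr}\le z_{rr}\quad\forall v,r,\\
&Lz_{rr}\le\sum_v p_vz_{vr}\le Uz_{rr}\quad\forall r.
\end{aligned}\tag{1}
$$

The model of [18] has binary root variables $s$ and arc variables $x$. It excludes cycles through Williams' spanning tree formulation [16], and it imposes

$$
\begin{gathered}
x(\delta^-(v))+s_v=1,\qquad x(A)=n-k,\qquad Ls_v\le g_v\le Us_v,\\
g_v+f(\delta^-(v))=f(\delta^+(v))+p_v,\qquad 0\le f_{uv}\le(U-p_u)x_{uv}.
\end{gathered}\tag{2}
$$

Its objective is $\sum_{(u,v)\in A}\ell_{uv}f_{uv}$, with $\ell\equiv1$ in [18].

We use the following general notion, adapted from Schade et al. [14]. A *formulation* for $(G,p,k,L,U)$ consists of:

- a polyhedron $Q$, some of whose variables are declared binary;
- a point $\xi^\tau\in Q$ for each plan $\tau$, with values 0 or 1 in the binary variables;
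- for each $\ell$, an affine objective whose value at every $\xi^\tau$ is the cost of $\tau$.

Only the objective depends on $\ell$. The *size* $N$ is the number of inequalities, including the two bounds on each binary variable. Equations and continuous variables are not counted.

A *proof tree* for $\ell$ has polyhedron $Q$ at its root. Each internal node selects a binary variable, which its two children fix to 0 and 1. At every leaf, the objective must be at least the optimal cost throughout the leaf's polyhedron. The tree may depend arbitrarily on $\ell$. This models branch-and-bound with an optimal starting solution, ideal branching decisions, and zero gap tolerance.

Exponential lower bounds on tree size are known for particular formulations [12, 4, 5], including for polynomially solvable lot-sizing instances [6] and for products of small instances [2]. They leave open the possibility of reformulating. Lower bounds for all linear formulations follow the approach of Yannakakis [17], and Theorem 1 below uses the fooling set method described in [7]. For all small mixed-integer formulations of several problems, lower bounds are known on the number of integer variables [11, 1, 14]. These do not bound a tree that is chosen after the objective.

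Hardness results for redistricting [3] and lower bounds for relaxations of capacitated facility location [13] address a different issue. Our instances are easy, since (1) already gives their optimal value.

Our proof borrows two tools from communication complexity: density restoration from Göös et al. [9], and the advance removal of small exceptional sets, as used by Garg et al. [8]. It also uses the following standard observation about faces.

Let $B_j$ be the set of plans whose points satisfy inequality $j$ strictly. A plan $\tau$ *hides behind* a set $X$ of plans if every $B_j$ that contains $\tau$ meets $X$. A node *holds* a set of plans if its polyhedron contains the point of every optimal plan in that set.

**Lemma 1** *Suppose that a node of a proof tree holds a nonempty set $X$ of optimal plans, and that a nonoptimal plan hides behind $X$. Then some descendant, possibly the node itself, holds $X$ and branches on a variable that takes both values on $X$.*

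*Proof* Let $\tau$ be the hidden plan, let $\bar\xi$ be the average of the points of $X$, and put $\xi'=\bar\xi+\eta(\bar\xi-\xi^\tau)$. An inequality that is tight at $\bar\xi$ is tight on all of $X$. It is therefore tight at $\xi^\tau$ and at $\xi'$. The other inequalities hold at $\xi'$ for small $\eta>0$, and so do all equations.

Branching only makes bounds tight. Thus every node that holds $X$ contains $\xi'$, whose objective value is below the optimum, and no such node is a leaf. Descend for as long as the branching variable is constant on $X$. □

## 3 A Family of Planar Instances

For $q\ge2$, define a gadget with $2q+5$ vertices. It has:

- a path $v_0,v_1,\dots,v_{q+1}$, called the *spine*;
- two vertices $a,a'$, each joined to $v_1,\dots,v_q$ by edges called *spokes*;
- a vertex $b$ and *clients* $u_1,\dots,u_q$, where each client is adjacent to $a$ and $b$.

Drawing $a$ above the spine and $a'$ below it shows that the gadget is planar. The spine together with $a,a'$ is its *core*.

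The vertices $v_0,v_{q+1},a'$ have population $P=100q$. The vertex $b$ has population $P_0=3P+q+1$, and all others have population one. The core then has population $P_0$ as well.

The graph $G_{K,q}$ consists of $K$ copies of the gadget, with their $b$-vertices joined in a path. It is planar and has $n=K(2q+5)$ vertices. Set $k=2K$ and, as in [18], take $L=\lceil0.995\,p(V)/k\rceil$ and $U=\lfloor1.005\,p(V)/k\rfloor$.

A *standard plan* makes a choice $(i,t)\in[q]^2$ in each copy. One district has root $v_i$ and uses the spine, both spokes at $v_i$, and the edges from $a$ to $u_1,\dots,u_t$. The other is the star from $b$ to the remaining clients. Both populations are within $q/2$ of the ideal $P_0+q/2>300q$, so the plan is feasible.

In each copy, choose numbers $\alpha_i,\gamma_j\in\{0,\dots,q\}$ for $i,j\in[q]$, and put

$$\Delta_i=q\sum_{j=1}^q|i-j|+\alpha_i-\sum_{j=1}^q(\gamma_j-\alpha_i)^+.$$

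Give the spine edges length $q$, and give every edge at a $b$-vertex length $9q^2$. The remaining lengths are

$$\ell_{v_ia}=2q^2+\alpha_i,\qquad \ell_{v_ia'}=2q^2-\Delta_i/P,\qquad \ell_{au_j}=7q^2-\gamma_j.\tag{3}$$

Let $\varphi^*=P(3q^2+q)+2q^2$ and $\mathrm{OPT}=K(\varphi^*+9q^3)$.

**Lemma 2** *For these lengths, the value of (1) is at least $\mathrm{OPT}$. The flow cost and the Hess cost of a standard plan both equal $\mathrm{OPT}$ plus the sum, over all copies, of the* excess

$$\sum_{j\le t}(\alpha_i-\gamma_j)^++\sum_{j>t}(\gamma_j-\alpha_i)^+.\tag{4}$$

*Proof* Since $|\Delta_i|\le q^3$, every spoke has length between $1.99q^2$ and $2.5q^2$. A path with two spokes is therefore longer than the whole spine and longer than any single spoke. Also, $|\Delta_i-\Delta_{i'}|\le3q^2|i-i'|$. Hence the spokes from $v_i$ and $v_{i'}$ to a common endpoint differ in length by at most $q|i-i'|$.

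It follows that spokes and subpaths of the spine are shortest paths. All distances within a core are at most $6q^2$. For a core vertex $r$, we have $d(r,u_j)=d(r,a)+7q^2-\gamma_j$. Thus all paths from roots in a standard plan are shortest paths, and its two costs agree.

For a core vertex $r$, define

$$\varphi(r)=\sum_{v\in\text{core}}p_v\,d(r,v)-\sum_{j=1}^q\big(2q^2+\gamma_j-d(r,a)\big)^+.$$

The definition of $\Delta_i$ gives $\varphi(v_i)=\varphi^*$ for all $i\in[q]$. Moving from $v_1$ to $v_0$ brings population $P$ closer by $q$, and moves the rest of the core, including $a$, farther by $q$. So $\varphi(v_0)\ge\varphi^*$, and likewise $\varphi(v_{q+1})\ge\varphi^*$. For $r\in\{a,a'\}$, counting only $v_0$ and $v_{q+1}$ in the first sum gives

$$\varphi(r)\ge P(3.98q^2+2q)-q(2q^2+q)\ge\varphi^*.$$

Put $W=6q^2P_0-\varphi^*$, and note that $W\ge9q^2$. Let $\pi_v$ equal $6q^2$ on core vertices, $9q^2$ on clients, and $W/P_0\le 6q^2$ on $b$-vertices. We claim that

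$$\sum_{v\in V}p_v\big(\pi_v-d(v,r)\big)^+\le W\qquad\forall r\in V.$$

Vertices in other copies contribute nothing. If $r$ is a $b$-vertex or a client, then only $r$ contributes, giving $W$ or $9q^2$, respectively. If $r$ is in the core, the sum is $6q^2P_0-\varphi(r)\le W$. This proves the claim. Every feasible point of (1) therefore satisfies

$$\sum_{v,r}p_v\,d(v,r)z_{vr}\ \ge\ \sum_vp_v\pi_v-\sum_r z_{rr}\sum_v p_v\big(\pi_v-d(v,r)\big)^+\ \ge\ \sum_vp_v\pi_v-kW=\mathrm{OPT}.$$

Finally, under the choice $(i,t)$, the core costs $\varphi^*+\sum_j(\gamma_j-\alpha_i)^+$. Client $j$ costs $9q^2+\alpha_i-\gamma_j$ if $j\le t$, and $9q^2$ otherwise. Adding these terms gives (4). □

We now specialize the lengths. Take integers $\lambda\ge1$ and $w\ge2$ with $\lambda w\le q$. Divide the first $\lambda w$ indices into $\lambda$ consecutive *blocks* of size $w$. A *symbol* is an element $(h,e)$ of $\Sigma=[\lambda]\times[w]^2$. If $e=(i,t)$, then the symbol stands for the choice $\big((h-1)w+i,\ (h-1)w+t\big)$.

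Each block $h$ of each copy is either *clear* or has one *trap* $(i^*,t^*)\in[w]^2$.

- In a clear block, all $\alpha$- and $\gamma$-values equal $\lambda-h$.
- In a block with a trap, start from these values. Add one to the $i^*$-th $\alpha$-value and to the first $t^*-1$ of the $\gamma$-values.

All values with index above $\lambda w$ are zero.

For a symbol in block $h$, clients outside that block contribute nothing to (4). Earlier clients have $\gamma_j\ge\lambda-h+1$, and later ones have $\gamma_j\le\lambda-h$. So every symbol in a clear block has excess zero. Under the trap $(i^*,t^*)$, the pair $(i,t)$ has excess

$$(t-t^*+1)^+\ \text{ if } i=i^*,\qquad (t^*-1-t)^+\ \text{ if } i\ne i^*.\tag{5}$$

We say that a pair *escapes* the trap if this excess is zero.

**Proposition 1** *For every placement of traps, the optimal cost and the value of (1) both equal $\mathrm{OPT}$, so the Hess–Shirabe model has a one-node proof tree. Further, no pair escapes itself, and of any two distinct pairs, at least one escapes the other.*

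*Proof* The pair $(i,w)$ with $i\ne i^*$ escapes $(i^*,t^*)$. Hence some standard plan has excess zero in every copy, and the first claim follows from Lemma 2.

By (5), a pair has excess one under itself. Now take distinct pairs $(i,t)$ and $(i',t')$ with $t\le t'$. If $i\ne i'$, the second escapes the first. If $i=i'$, then $t<t'$, and the first escapes the second. □

This already determines, up to a constant factor, the size needed to avoid branching on our two-district instances.

**Theorem 1** *If a formulation for $G_{1,q}$ has a one-node proof tree whenever the Hess–Shirabe model does, then it has at least $(n-5)^2/4$ inequalities.*

*Proof* Take $\lambda=1$ and $w=q$, and place the trap $e$. Apply Lemma 1 to the set of optimal standard plans. Since the tree has one node, some $B_j$ contains the plan $e$ and no plan that escapes $e$. By Proposition 1, distinct traps require distinct indices $j$. So $N\ge q^2=(n-5)^2/4$. □

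## 4 Lower Bound for Branch-and-Bound

Fix a formulation for $G_{K,q}$ of size $N\ge1$. Call it *local* if, on standard plans, each binary variable depends on the choice in only one copy. Both existing models are local. Locality is needed only for the sharper of our two bounds.

Through Proposition 2, let $D\ge2$ be an integer, put $m=(2D)^5$ and $\lambda=m^2$, and assume

$$K\le D,\qquad \lambda w\le q,\qquad 6N\le w^2,\qquad |\Sigma|=\lambda w^2\le\exp(D).\tag{6}$$

We consider only plans $\tau\in\Sigma^K$, and write $\tau_c=(h_c(\tau),e_c(\tau))$ for the symbol in copy $c$.

Traps are placed at random. In each copy, divide the blocks into $m$ groups of $m$ blocks. Independently in each group, pick a uniformly random symbol $(h,e)$ and give block $h$ the trap $e$. Every placement thus has exactly $m$ traps per copy.

### 4.1 Hidden plans in spread families

Let $C\subseteq\Sigma^K$ be nonempty, and let $R\subseteq[K]$. The pair $(C,R)$ is *$\beta$-spread* if:

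- all members of $C$ agree outside $R$;
- for every nonempty $J\subseteq R$ and every $\sigma\in\Sigma^J$, at most a $(\beta/|\Sigma|)^{|J|}$ fraction of $C$ agrees with $\sigma$ on $J$.

Let $X(C,R)$ consist of the members of $C$ that have excess zero in every copy of $R$.

**Lemma 3** *Fix a $2D^2$-spread pair $(C,R)$ with $R\ne\varnothing$. With probability at least $1-\exp(-4D^3)$, the set $X=X(C,R)$ is nonempty and a member of $C\setminus X$ hides behind it.*

*Proof* Put $\beta=2D^2$ and $M=2mD=64D^6$. Then $3M\beta\le\lambda$ and $4\beta^2M=\lambda$. Let $\mu$ be the uniform measure on $C$. We use the following observation repeatedly.

$(\ast)$ Let $Y\subseteq C$ be nonempty, and let $R'\subseteq R$. Suppose that no block of a copy in $R'$ is used by more than a $1/M$ fraction of $Y$. Then, for every placement, some member of $Y$ uses only clear blocks in $R'$.

Indeed, at most a fraction $Km/M\le1/2$ of $Y$ uses a block with a trap in those copies. Since $\beta/\lambda\le1/M$, taking $Y=C$ and $R'=R$ shows that $X\ne\varnothing$.

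Assume without loss of generality that $1\in R$. A placement *primes* $\tau\in C$ if block $h_1(\tau)$ of copy 1 has the trap $e_1(\tau)$, and $\tau$ uses clear blocks in all other copies of $R$. A primed plan is not in $X$. Call $\tau\in C\cap B_j$ *$j$-safe* if $B_j$ meets $X$ under every placement that primes $\tau$. This property is determined before the traps are drawn.

*Step 1: for each $j$, the set $Z$ of members of $C\cap B_j$ that are not $j$-safe has $\mu(Z)<1/(2N)$.*

Suppose otherwise. Choose a maximal set $J\subseteq R$, possibly empty, for which there are blocks $(\eta_c)_{c\in J}$ such that

$$Z'=\{\tau\in Z: h_c(\tau)=\eta_c\ \ \forall c\in J\}\quad\text{satisfies}\quad\mu(Z')\ge(3M)^{-|J|}\mu(Z).$$

By maximality, every block of a copy in $R\setminus J$ is used by less than a $1/(3M)$ fraction of $Z'$.

We find $\tau\in Z'$ and $Y\subseteq Z'$ with $|Y|\ge|Z'|/3$ such that, if $1\in J$, then $e_1(\tau')$ escapes $e_1(\tau)$ for every $\tau'\in Y$. If $1\notin J$, take any $\tau\in Z'$ and $Y=Z'$.

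If $1\in J$, fix a pair $e$. The members of $Z'$ with $e_1=e$ take at most $w^{2(|J|-1)}$ different values on $J$. Their measure is therefore at most

$$w^{2(|J|-1)}\left(\frac{\beta}{\lambda w^2}\right)^{|J|}\le\frac{(3M)^{-|J|}}{6N}\le\frac{\mu(Z')}{3}.$$

So two independent uniform members $\tau,\tau'$ of $Z'$ have different pairs in copy 1 with probability at least $2/3$. By Proposition 1 and symmetry, $e_1(\tau')$ escapes $e_1(\tau)$ with probability at least $1/3$. Averaging gives the required $\tau$ and $Y$.

Now take any placement that primes $\tau$. By $(\ast)$, some $\tau'\in Y$ uses clear blocks in $R\setminus J$. In $J\setminus\{1\}$, it uses the same blocks as $\tau$, and these are clear. If $1\in J$, it escapes the trap in its block of copy 1. Thus $\tau'\in X\cap B_j$. This makes $\tau$ $j$-safe, contrary to $\tau\in Z$.

*Step 2: with the stated probability, some primed plan is safe for all its inequalities.*

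Let $S$ consist of the plans $\tau\in C$ that are $j$-safe whenever $\tau\in B_j$. Step 1 gives $\mu(S)\ge1/2$. Put $S_\sigma=\{\tau\in S:\tau_1=\sigma\}$, and call $\sigma\in\Sigma$ *popular* if $\mu(S_\sigma)\ge1/(4|\Sigma|)$.

The popular symbols account for measure at least $1/4$, and each accounts for at most $\beta/|\Sigma|$. So there are at least $|\Sigma|/(4\beta)$ of them. Each group contains $|\Sigma|/m$ symbols. The probability that no group of copy 1 picks a popular symbol is therefore at most $\exp(-m/(4\beta))=\exp(-4D^3)$.

Suppose that a popular symbol $\sigma$ is picked. The fraction of $S_\sigma$ that uses a given block of a copy in $R\setminus\{1\}$ is at most

$$4|\Sigma|\cdot w^2(\beta/|\Sigma|)^2=4\beta^2/\lambda=1/M.$$

By $(\ast)$, some member of $S_\sigma$ is primed. It lies outside $X$, and it hides behind $X$ because it belongs to $S$. □

### 4.2 Restoring spread after branching

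A *state* is a $D$-spread pair $(F,R)$. Its *weight* is

$$\omega(F,R)=|F|\,(D/|\Sigma|)^{|R|}.$$

The state $(\Sigma^K,[K])$ has weight $D^K$. A state with $R=\varnothing$ has weight one.

Branching can cut off a very small set of plans. The next lemma shows that, after a few plans are discarded, each remaining plan lies in a state of large weight on its own side of any branch. A *box* is a product of subsets of $\Sigma$.

**Lemma 4** *Let $(F,R)$ be a state, and let $C\subseteq F$.*

*(a) There is a set $C^\circ\subseteq C$ with $|C\setminus C^\circ|\le|F|/(4D)$ that has the following property. For every $j$ and every $\tau\in C^\circ\cap B_j$, some state $(F',R')$ satisfies*

$$\tau\in F'\subseteq C^\circ\cap B_j,\qquad \omega(F',R')\ge\omega(F,R)/(4DN).$$

*(b) Suppose that the formulation is local and that $C$ is a box with $|C|\ge|F|/(2D)$. Then, for the inequalities $j$ that bound binary variables, the property holds with $C^\circ=C$, with $F'$ a box, and with $D^3$ in place of $4DN$.*

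*Proof* (a) First, every $Z\subseteq F$ with $|Z|\ge|F|/(4DN)$ contains a state of the required weight. To see this, choose a maximal $J\subseteq R$ such that, for some $\sigma\in\Sigma^J$, the set $F'$ of members of $Z$ agreeing with $\sigma$ has size at least $(D/|\Sigma|)^{|J|}|Z|$. By maximality, $(F',R\setminus J)$ is $D$-spread. Its weight is at least $|Z|(D/|\Sigma|)^{|R|}$, as required.

Now start with $C$. While some $\tau$ and $j$ violate the property for the current set, delete $\tau$ and charge it to $j$. Suppose that at least $|F|/(4DN)$ plans are charged to one index $j$. They contain a state $(F',R')$ of the required weight, and $F'\subseteq B_j$. When the first member of $F'$ was deleted, all of $F'$ was still present, so that member did not violate the property for $j$. This contradiction shows that fewer than $|F|/(4D)$ plans are deleted in total.

(b) Write $C=\prod_c C_c$. The product of the factors $D|C_c|/|\Sigma|$ over $c\in R$ is at least $\omega(F,R)/(2D)$, and each factor is at most $D$. Fix to the symbols of $\tau$ the copy on which $B_j$ depends and every copy whose factor is below one. Remove these copies from $R$. The remaining factors are at least one, so the resulting box gives a state. Its weight is at least $\omega(F,R)/(2D^2)\ge\omega(F,R)/D^3$. □

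### 4.3 Counting leaves

**Proposition 2** *Assume (6). Let $\Lambda=4DN$ or, if the formulation is local, let $\Lambda=D^3$. For some placement of traps, every proof tree has at least $D^\rho$ leaves, where $\rho=\lceil K\ln D/\ln\Lambda\rceil$.*

*Proof* Fix, once and for all, the sets and states supplied by Lemma 4 for each possible input. They do not depend on the traps. When $\Lambda=D^3$, use part (b) and consider only inputs to which it applies. All families below are then boxes.

*Choosing the traps.* The only state of *level* zero is $(\Sigma^K,[K])$. Given a state $(F,R)$ and indices $j_1,\dots,j_t$ with $0\le t<D$, define

$$C_0=F,\qquad C_i=C_{i-1}^\circ\cap B_{j_i}\quad(i=1,\dots,t).$$

We say that $C_t$ is *derived* from $(F,R)$. For $t\ge1$ and $\tau\in C_t$, Lemma 4 supplies a state that contains $\tau$ and lies inside $C_t$. These states form the next level.

By (6), there are at most $(N+1)^D\le\exp(D^2)$ index sequences and at most $|\Sigma|^K\le\exp(D^2)$ plans. So at most $D\exp(2D^3)<\exp(4D^3)$ families $C$ are derived from states of levels $0,\dots,K-1$.

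Apply Lemma 3 to each resulting pair $(C^\circ,R)$ that is $2D^2$-spread and has $R\ne\varnothing$. By the union bound, one placement satisfies the conclusion for all of them. Fix this placement and any proof tree for its lengths.

*One level.* Call a state *live* if it contains an optimal plan. In a live state $(F,R)$, the common symbols outside $R$ have excess zero. Hence, for nonempty $C\subseteq F$, the set $X(C,R)$ consists exactly of the optimal plans in $C$.

We claim the following. If a node $\nu$ holds a live state $(F,R)$ of level below $K$, with $R\ne\varnothing$, then $\nu$ has $D$ pairwise incomparable descendants. Each holds a live state of the next level with weight at least $\omega(F,R)/\Lambda$.

To prove this, maintain a list of pairwise incomparable nodes that hold disjoint families derived from $(F,R)$. Start with $(\nu,F)$. Each step will replace one entry by two and discard at most $|F|/(4D)$ plans. While the list has fewer than $D$ entries, its families therefore contain at least $3|F|/4$ plans in total.

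Choose the entry with the largest family $C$. Then $|C|\ge3|F|/(4D)$ and $|C^\circ|\ge|F|/(2D)$, so $(C^\circ,R)$ is $2D^2$-spread. By our choice of traps, $X(C^\circ,R)$ is nonempty and a nonoptimal plan hides behind it. Lemma 1 gives a descendant that holds $C^\circ$ and branches on a variable taking both values on $X(C^\circ,R)$.

Let $j,j'$ be the two bounds on this variable. The children hold $C^\circ\cap B_j$ and $C^\circ\cap B_{j'}$, which partition $C^\circ$. Replace the chosen entry by these two. Each new family contains an optimal plan, so by Lemma 4 it contains a live state of the required weight. After $D-1$ steps, the claim follows.

*Iterating.* The root holds the live state of level zero. The states obtained at level $i<\rho$ have weight at least $D^K/\Lambda^i>1$, and hence have $R\ne\varnothing$. Since $\rho\le K$, the claim can be applied for $\rho$ levels. This gives $D^\rho$ pairwise incomparable nodes, and therefore at least that many leaves. □

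**Theorem 2** *Fix $0<\varepsilon<1$. Let $n=K(2q+5)$ be sufficiently large, and let $k=2K\le n^{\varepsilon/24}$. For every formulation for $G_{K,q}$ with at most $n^{2-\varepsilon}$ inequalities, there are positive edge lengths such that:*

1. *the Hess–Shirabe model has a one-node proof tree;*
2. *every proof tree of the given formulation has at least $n^{\varepsilon^2k/2500}$ leaves.*

*For local formulations, the bound improves to $n^{\varepsilon k/150}$.*

*Proof* Take $D=\lfloor n^{\varepsilon/24}\rfloor$ and $w=\lfloor q/\lambda\rfloor$. Then $K\le D$ and $q\ge n/(5D)$, so $w^2=\Omega(n^{2-11\varepsilon/12})$. For large $n$, this gives $w^2\ge6N$. Also $\lambda w^2\le q^2\le\exp(D)$, so (6) holds.

For large $n$, we further have $4DN\le n^2$ and $\ln D\ge(\varepsilon/25)\ln n$. Proposition 2 gives at least

$$\exp\!\left(\frac{K(\ln D)^2}{2\ln n}\right)\ge n^{\varepsilon^2k/2500}$$

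leaves. In the local case, it gives at least $D^{K/3}\ge n^{\varepsilon k/150}$ leaves. The first assertion follows from Proposition 1. □

## 5 Upper Bounds for Comparison

The dependence on $k$ in Theorem 2 is best possible. For local formulations, so is the dependence on $\varepsilon$. The following bounds hold on every connected planar graph with positive populations.

**Proposition 3** *Consider the lengths for which the value of (1) equals the optimal flow cost.*

*(a) The model of [18] has proof trees with at most $\binom nk$ leaves.*

*(b) For each integer $1\le\theta\le n$, some formulation of size $O(kn^2/\theta)$ has proof trees with at most $\theta^k$ leaves.*

*Proof* (a) Constraints (2) imply $s(V)=k$. Branch on the variables $s_v$ until all are determined, which gives $\binom nk$ leaves. At a leaf, no flow enters a root. Decompose $f$ into paths and cycles, and let $z_{vr}$ be the fraction of $p_v$ supplied by root $r$. Then $z$ is feasible for (1), and its cost is at most that of $f$.

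(b) Partition $V$ into $\theta$ parts of size at most $\lceil n/\theta\rceil$, and let $o(v)$ be the position of $v$ within its part. Extend the model of [18] by one commodity $\kappa=(i,o)$ for each district label $i\in[k]$ and each position $o$. It has nonnegative variables $s^\kappa,g^\kappa,z^\kappa,f^\kappa$, with $s_v^\kappa=0$ unless $o(v)=o$. Impose

$$
\begin{gathered}
\sum_\kappa s^\kappa=s,\qquad \sum_\kappa f^\kappa=f,\qquad \sum_\kappa z_v^\kappa=1,\qquad s_v^\kappa\le z_v^\kappa\le s^\kappa(V),\\
Ls_v^\kappa\le g_v^\kappa\le Us_v^\kappa,\qquad g_v^\kappa+f^\kappa(\delta^-(v))=f^\kappa(\delta^+(v))+p_vz_v^\kappa.
\end{gathered}
$$

For each label $i$ and part $T$, add a binary variable $\zeta_{iT}=\sum_{v\in T}s_v^{(i,o(v))}$, and require $\sum_T\zeta_{iT}=1$. The size is $O(kn^2/\theta)$. To represent a plan, number its districts and assign district $i$, with root $v$, to commodity $(i,o(v))$.

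Branching to determine $\zeta$ gives $\theta^k$ leaves. At a leaf, each commodity has at most one source, meaning a vertex $r$ with $s_r^\kappa>0$. A commodity without a source has $z^\kappa=0$. Let $z_{vr}$ be the sum of $z_v^\kappa$ over the commodities with source $r$. The constraints give $z_{vr}\le z_{rr}=s_r$ and $Ls_r\le\sum_vp_vz_{vr}\le Us_r$. So $z$ is feasible for (1). By flow decomposition, its cost is at most that of $f$. □

On $G_{K,q}$, give the districts of copy $c$ the labels $2c-1$ and $2c$. Both formulations in Proposition 3 are then local. Under the assumptions of Theorem 2, use (b) with $\theta$ a sufficiently large constant multiple of $kn^\varepsilon$ when $\varepsilon\le0.9$, and use (a) otherwise. This gives size at most $n^{2-\varepsilon}$ and at most $n^{2\varepsilon k}$ leaves.

So, on our instances and lengths, the best worst-case tree size among local formulations of size $n^{2-\varepsilon}$ is $n^{\Theta(\varepsilon k)}$.

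## 6 Conclusion and Future Work

Zhang et al. [18] showed that connected partitioning of a planar graph has a perfect formulation of linear size. We have shown that this economy does not extend to districting with a distance objective and length-independent constraints. Even when the Hess relaxation is exact, a mixed-binary formulation with $n^{2-\varepsilon}$ inequalities can need $n^{\Omega(\varepsilon^2k)}$ leaves. No choice of auxiliary binary variables or of population balance constraints within that size avoids this.

Several possibilities remain open. Our bounds do not cover a positive optimality tolerance, branching on general integer variables or general disjunctions, or cuts and presolve steps that use the lengths. A small model with a better worst-case guarantee would have to leave our framework in some such way. It is also open whether $\varepsilon^2$ can be replaced by $\varepsilon$ for formulations that are not local.
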